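# Probabilistic formulations and a sharp terminal reduction for multiway and multicut problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study random edge cuts that separate each demand pair with probability at least $1-\gamma$. We show that every such cut can be completed to a multicut at an expected extra cost of $O\big(\log(\alpha(H)+1)/\log(1/\gamma)\big)$ times its own expected cost, where $\alpha(H)$ is the independence number of the demand graph $H$. The bound does not depend on the number of terminals, and it is tight up to a constant factor for all values of both parameters. It follows that merging the terminals of an undirected edge multiway cut instance at random into $q$ groups preserves the optimum, in expectation, within a factor $1+O(1/\log q)$. Hence any approximation algorithm for $q$ terminals extends to any number of terminals with a loss of the same order. The rate $1/\log q$ is optimal even if the groups are chosen freely. For node-weighted cuts, merging can lose a factor arbitrarily close to 2 for every $q$.

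## 1 Introduction

Let $G=(V,E)$ be an undirected graph with weights $c_e\ge 0$, and let $H$ be a demand graph on a set $T\subseteq V$ of $k$ terminals. A *multicut* is a set of edges that meets every path between two terminals adjacent in $H$. We write $OPT(G,H)$ for the least weight of a multicut. When $H$ is complete we have the *multiway cut problem*, and we write $OPT(G)$.

The first approximation algorithms for multiway cut worked by merging terminals. Dahlhaus et al. [10] merge all terminals but one, in each of the $k$ ways, and obtain the ratio $2(1-\frac1k)$. This is the isolation heuristic. Merging into two equal groups gives $4/3$ for $k=4$ and $12/7$ for $k=8$, an idea that [10] attributes to Alon. Bertsimas, Teo and Vohra [2], whose paper is our starting point, turned these two special cases into linear relaxations. They also gave exact probabilistic formulations of both problems, and proved the bound $2\alpha(H)(1-\frac1k)$ for multicut.

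Later work on multiway cut concentrated on the extended formulation studied in [2], now known as the CKR relaxation [6]. Under the Unique Games Conjecture, its integrality gap is the best possible approximation ratio [18]. The gap is $12/11$ for three terminals [14]. For unbounded $k$ it is at most $1.2787$ [3] and at least $1.2325$ [8]; see also [4]. For multicut, Garg et al. [12] proved the ratio $O(\log k)$, and a refinement by Steurer and Vishnoi [19] gives $O(\log(\alpha(H)+1))$. Chekuri and Madan [9] obtained the ratio 2 when $H$ excludes an induced matching of fixed size.

We return to the question raised by the cases $k=4$ and $k=8$. How much of an instance with many terminals is determined by its merged instances with few terminals? We show that a constant number of groups determines the *integer* optimum to any fixed precision. We know of no earlier result of this kind.

The results are organized as follows.

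1. In Section 2 we relax the multicut problem by allowing each demand to fail with probability $\gamma$. Our main theorem says that the worst-case relative cost of repairing all failures is $\Theta\big(\log(\alpha(H)+1)/\log(1/\gamma)\big)$. The lower bound is proved there.

2. In Section 3 we prove the upper bound by a new dependent rounding, whose weights solve a fixed point equation.

3. In Section 4 we deduce that $2^{O(1/\epsilon)}$ groups preserve the multiway cut optimum within $1+\epsilon$, and we show that $2^{\Omega(1/\epsilon)}$ groups can be necessary. The reduction makes one call to an arbitrary algorithm for the merged instance. We also show that it fails for node weights.

4. In Section 5 we give two consequences for multicut.

Section 6 contains concluding remarks.

We borrow several standard ideas. Random merging is in the spirit of color coding [1]. Lemma 3 is a version of the Johnson bound from coding theory. Labels are drawn by correlated sampling [5, 16]. The example in Section 4.2 follows the long code constructions of [11, 15].

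## 2 A probabilistic formulation for the multicut problem

Let $F$ be a random subset of $E$ with an arbitrary distribution. Write $u\sim v$ for the event that $u$ and $v$ are connected in $G-F$. For $0<\gamma<1$ consider

$$
\begin{aligned}
(P_\gamma)\qquad Z_\gamma=\min\ & E[c(F)]\\
\text{subject to }\ & P\{i\sim j\}\le\gamma,\qquad ij\in E(H).
\end{aligned}
$$

Every multicut is feasible, so $Z_\gamma\le OPT(G,H)$. If $k$ is large compared with $1/\gamma$, a feasible $F$ may violate many demands in every outcome. A union bound repairs this by taking $O(\log k/\log(1/\gamma))$ independent copies of $F$. The following theorem removes the dependence on $k$.

**Theorem 1** *Let $\alpha=\alpha(H)$, let $0<\gamma<1$, and put $\lambda=\ln(\alpha+1)/\ln(1/\gamma)$. Every feasible solution $F$ of $(P_\gamma)$ satisfies*
$$E[OPT(G-F,H)]\le 550\,\lambda\,E[c(F)].$$
*In particular, $Z_\gamma\le OPT(G,H)\le(1+550\lambda)Z_\gamma$.*

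The solution $F$ need not be optimal. We have not tried to optimize the constants.

### 2.1 Tight examples

**Theorem 2** *For every integer $\alpha\ge1$ and every $0<\gamma<1$, there are a unit weight instance with $\alpha(H)\le\alpha$ and a feasible solution $F$ of $(P_\gamma)$ such that*
$$E[OPT(G-F,H)]\ge\frac1{500}\cdot\frac{\ln(\alpha+1)}{\ln(1/\gamma)}\,E[c(F)]>0 .$$

**Proof :** Let $n=\max\{1,\lfloor\log_2\alpha\rfloor\}$ and $p=4\ln(1/\gamma)/n$. Since $\ln(\alpha+1)\le 2n\ln2$, it suffices to obtain the ratio $1/(84p)$.

Call two vertices of the cube $Q_n$ *far* if their distance is at least $n/4$. A set $S$ with no far pair lies in a ball of radius less than $n/4$, so $|S|\le 2^{0.82n}$. It spans at most $\frac12|S|\log_2|S|$ edges, by the edge isoperimetric inequality [13]. Hence separating all far pairs requires at least $1/6$ of the edges of $Q_n$.

Suppose that $p\le1/12$. Take $G=Q_n$, with the far pairs as demands. Choose each coordinate independently with probability $p$, and let $F$ consist of all edges in the chosen directions. A far pair stays connected with probability at most $(1-p)^{n/4}\le\gamma$. The expected fraction of edges in $F$ is $p$, and the expected fraction still needed is at least $1/6-p\ge1/12$. The ratio is at least $1/(12p)$.

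Suppose now that $p>1/12$, and let $D=\lceil p/\ln 2\rceil\le14p$. Form $Q'$ by subdividing each edge of $Q_n$ into $D$ edges. On a path in direction $i$, the $b$-th edge from the end with coordinate 0 has *type* $(i,b)$. Let $G$ have vertex set $V(Q')\times\mathbb Z_2^{n\times D}$. An edge $yy'$ of type $(i,b)$ gives, for every $z$, the two edges
$$(y,z)(y',z)\qquad\text{and}\qquad (y,z)(y',z+e_{ib}).$$
The terminals are the pairs $(x,z)$ with $x\in Q_n$. Two distinct terminals form a demand if their first coordinates are equal or far.

Choose $t\in\mathbb Z_2^{n\times D}$ uniformly. For type $(i,b)$, keep the edges of the first kind if $t_{ib}=0$ and those of the second kind otherwise. Put all other edges in $F$. Then $G-F$ is a disjoint union of copies of $Q'$, each with one vertex above each vertex of $Q'$. If $x$ and $x'$ are far, the event $(x,z)\sim(x',z')$ prescribes at least $Dn/4$ bits of $t$. Its probability is therefore at most $\gamma$.

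For each copy of $Q'$, the set $F$ has $D|E(Q_n)|$ edges, and at least $|E(Q_n)|/6$ more are needed. The ratio is at least $1/(6D)\ge 1/(84p)$.

In both cases $\alpha(H)\le2^n$, and $H$ is complete when $n=1$. Thus $\alpha(H)\le\alpha$. □

## 3 A dependent rounding with fixed point weights

In this section we prove Theorem 1. Until the last paragraph of the section we assume that $\gamma\le(\alpha+1)^{-32}$. Put
$$s=\gamma^{1/4},\qquad m=\frac{2\alpha}{s},\qquad \beta=\frac{2\ln(\alpha+1)}{\ln(1/s)}=8\lambda\le\frac14 .$$
For $i\in T$ and $v\in V$ let
$$a_i(v)=P\{i\sim v\},\qquad M(v)=\{i\in T: a_i(v)\ge s\}.$$
For an edge $uv$ let $d_{uv}=P\{u\not\sim v\}$. Then $d_{uv}\le P\{uv\in F\}$, and $|a_i(u)-a_i(v)|\le d_{uv}$ for every $i$.

We will subdivide the components of $G-F$. Each vertex picks a terminal that lies in its present component and that is often in its component. If there is no suitable terminal, it may pick a dummy label. The difficulty is to make neighbors disagree with probability only $O(\beta d_{uv})$, however small $d_{uv}$ is.

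### 3.1 Lists

**Lemma 3** *$|M(v)|\le m$ for every $v$.*

**Proof :** Otherwise choose $n=\lceil 2\alpha/s\rceil\le3\alpha/s$ members of $M(v)$. In any outcome, the number of them in the component of $v$ is at most $\alpha$ plus the number of demand edges among those in the component. Taking expectations,
$$2\alpha\le ns\le\alpha+\tfrac12n^2\gamma\le\alpha+\tfrac92\alpha^2s^2<2\alpha,$$
a contradiction. □

Choose $\sigma$ uniformly from $[s,2s]$, independently of $F$, and put
$$L(v)=\{i:a_i(v)\ge\sigma\}\subseteq M(v).$$
Given $\sigma$, define the random set
$$R(v)=\{i\in T:\ i\sim v,\text{ and no $H$-neighbor $j\in L(v)$ of $i$ has } j\sim v\}.$$
The set $R(v)\cap L(v)$ is independent in $H$, so it has at most $\alpha$ members.

A *collision* at an edge $uv$ is the event that $i\sim j$ for some demand edge $ij$ with $i\in L(u)\cup L(v)$ and $j\in L(u)\triangle L(v)$. Let $\kappa_{uv}$ be its probability given $\sigma$. Only members of $M(u)\cup M(v)$ can lie in $L(u)\triangle L(v)$, and each does so with probability at most $d_{uv}/s$. Hence
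$$E_\sigma[\kappa_{uv}]\le 2m\cdot\frac{2m\,d_{uv}}s\cdot\gamma=16\alpha^2s\,d_{uv}.\tag{1}$$

An outcome is *good* for $uv$ if $u\sim v$ and there is no collision. In a good outcome,
$$R(u)\text{ and }R(v)\text{ agree on }L(u)\cup L(v).\tag{2}$$
Indeed, when $u\sim v$, a terminal in exactly one of $R(u)$ and $R(v)$ has an $H$-neighbor in $L(u)\triangle L(v)$ in its component.

### 3.2 Weights

In this subsection $\sigma$ is fixed, and expectations are over $F$. Let
$$\psi(r)=\frac1\alpha\max\Big\{\Big(\frac r{2s}\Big)^{\beta}-1,\ 0\Big\}.$$
For each vertex $v$ choose a deterministic vector $r\in[0,1]^T$ satisfying
$$
w_i=\psi(r_i),\qquad W=\max\Big\{1,\sum_{i\in R(v)}w_i\Big\},\qquad r_i=E\Big[\frac{\mathbf 1\{i\in R(v)\}}{W}\Big].\tag{3}
$$
These equations describe a fixed point of a continuous map of $[0,1]^T$ to itself. A solution exists by Brouwer's theorem. We fix one for each of the finitely many possible lists $L(v)$. The numbers $w_i$ do not depend on the outcome of $F$, while $W$ does.

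If $w_i>0$, then $2s<r_i\le a_i(v)$, so $i\in L(v)$. Thus at most $\alpha$ members of $R(v)$ have positive weight, and $W\le(2s)^{-\beta}$.

**Lemma 4** *If $v$ is the terminal $i$, then $i\in R(v)$ in every outcome, and $w_i\ge1$.*

**Proof :** Every $H$-neighbor $j$ of $i$ has $a_j(i)\le\gamma<s$, so $j\notin L(i)$. This proves the first claim. It follows that $r_i=E[1/W]\ge(2s)^\beta$. Since $s\le2^{-8}$ and $\beta\le\frac14$,
$$\beta\ln\frac{r_i}{2s}\ \ge\ \beta(1-\beta)\ln\frac1{2s}\ \ge\ \beta\cdot\frac34\cdot\frac78\ln\frac1s\ \ge\ \ln(\alpha+1).$$
Hence $w_i\ge1$. □

The next lemma is the main step. The division by $W$ in (3) bounds the total effect of any one outcome on the weights, regardless of how many terminals share the component of $v$.

**Lemma 5** *Let $uv$ be an edge. Write $r,w,W$ for the quantities at $u$, and $r',w',W'$ for those at $v$. Then*
$$X:=E\Big[\mathbf 1\{\text{good}\}\,\frac{\sum_{i\in R(u)}|w_i-w'_i|}{\max\{W,W'\}}\Big]\le 8\beta\,(d_{uv}+\kappa_{uv}).$$

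**Proof :** All positive weights belong to $L(u)\cup L(v)$. By (2), the definition of $X$ is therefore symmetric in $u$ and $v$. Write $X=X^++X^-$, where $X^+$ collects the terms with $i\in I=\{i:w_i>w'_i\}$.

Let $i\in I$, and put $\bar r_i=\max\{r_i',2s\}$, so that $\bar r_i<r_i$. The inequalities $1-e^{-x}\le x$ and $\ln x\le x-1$ give
$$w_i-w_i'=\Big(w_i+\frac1\alpha\Big)\Big(1-\Big(\frac{\bar r_i}{r_i}\Big)^\beta\Big)\le\beta\Big(w_i+\frac1\alpha\Big)\frac{r_i-r'_i}{\bar r_i}.$$
By (2), the coefficient of $w_i-w_i'$ in $X^+$ is at most
$$E\big[\mathbf 1\{i\in R(v)\}/W'\big]=r'_i\le\bar r_i .$$
Summing over $I$ and using (3) again, we get $X^+\le\beta E[Y]$, where
$$Y=\sum_{i\in I}\Big(w_i+\frac1\alpha\Big)\Big(\frac{\mathbf 1\{i\in R(u)\}}W-\frac{\mathbf 1\{i\in R(v)\}}{W'}\Big).$$

Since $|I\cap R(u)|\le\alpha$, we have
$$S:=\sum_{i\in I\cap R(u)}\Big(w_i+\frac1\alpha\Big)\le W+1\le2W.$$
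Hence $Y\le2$ in every outcome. In a good outcome $Y=S(1/W-1/W')$. This is nonpositive if $W'\le W$. If $W'>W$, then
$$Y\le\frac{2(W'-W)}{W'}\le\frac{2\sum_{i\in R(u)}\max\{w_i'-w_i,0\}}{\max\{W,W'\}}.$$
The outcome fails to be good with probability at most $d_{uv}+\kappa_{uv}$. Therefore
$$X^+\le2\beta\,(d_{uv}+\kappa_{uv}+X^-).$$
Adding the symmetric inequality gives $(1-2\beta)X\le4\beta(d_{uv}+\kappa_{uv})$. The lemma follows because $\beta\le\frac14$. □

### 3.3 The rounding

**Completion procedure**

1. Sample $\sigma$ and $F$, and take the weights (3) at every vertex.

2. At each vertex $v$, give a dummy label $0$ the weight $w_0=\max\{0,\,1-\sum_{i\in R(v)}w_i\}$. The region
$$B(v)=\{(i,h): i\in R(v)\cup\{0\},\ 0\le h<w_i\}$$
then has total length $W$.

3. Draw one sequence of independent uniform points of $(T\cup\{0\})\times[0,(2s)^{-\beta}]$. Label each $v$ by the first coordinate of the first point that falls in $B(v)$. Let $F_1$ consist of the edges $uv$ with $u\sim v$ whose ends have different labels.

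4. Call a terminal $i$ *exposed* if it has an $H$-neighbor $j$ with $i\sim j$ and $M(i)\cap M(j)\ne\emptyset$. Draw $\theta$ uniformly from $[\frac12,1]$, independently of everything else. Let $F_2$ be the union, over exposed $i$, of the edge boundaries of the sets $\{v:a_i(v)\ge\theta\}$.

**Proof of Theorem 1 :** We first check that $F\cup F_1\cup F_2$ is a multicut. Let $ij\in E(H)$ with $i\sim j$. If $i$ and $j$ have different labels, then $F_1$ separates them in $G-F$. If they have the same label $l$, then $l\ne0$ by Lemma 4, so $l\in M(i)\cap M(j)$. Thus $i$ is exposed. Since $a_i(i)=1$ and $a_i(j)\le\gamma<\frac12$, the set $F_2$ separates $i$ from $j$.

Fix an edge $uv$. Its labels can differ only if the first point in $B(u)\cup B(v)$ lies in $B(u)\triangle B(v)$. The union has length at least $\max\{W,W'\}$. In a good outcome the symmetric difference, including the dummy label, has length at most $2\sum_{i\in R(u)}|w_i-w_i'|$. By Lemma 5 and (1),
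$$P\{uv\in F_1\}\le E_\sigma[\kappa_{uv}+2X]\le16\beta d_{uv}+5E_\sigma[\kappa_{uv}]\le(16\beta+80\alpha^2s)\,d_{uv}.$$

For terminals $j$ and $l$, we have $l\in M(j)$ if and only if $j\in M(l)$. So at most $m^2$ terminals $j$ satisfy $M(i)\cap M(j)\ne\emptyset$, and $i$ is exposed with probability at most $m^2\gamma$. Only terminals in $M(u)\cup M(v)$ can put $uv$ into $F_2$. Given that it is exposed, each does so with probability at most $2d_{uv}$. Hence
$$P\{uv\in F_2\}\le2m\cdot m^2\gamma\cdot2d_{uv}=32\alpha^3s\,d_{uv}.$$

Let $t=2/\beta\ge8$, so that $s=(\alpha+1)^{-t}$. Then
$$80\alpha^2s+32\alpha^3s\le112\cdot2^{3-t}\le\frac{28}t=14\beta .$$
Summing over the edges, we obtain
$$E[OPT(G-F,H)]\le30\beta\,E[c(F)]=240\lambda\,E[c(F)].\tag{4}$$

It remains to treat $\gamma>(\alpha+1)^{-32}$, that is, $\lambda>1/32$. The union of $\lceil32\lambda\rceil\le64\lambda$ independent copies of $F$ is feasible for $(P_{\gamma'})$ with $\gamma'=(\alpha+1)^{-32}$. Applying (4) to this union gives
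$$OPT(G,H)\le\Big(1+\frac{240}{32}\Big)\,64\lambda\,E[c(F)]=544\lambda\,E[c(F)].$$
Since $OPT(G-F,H)\le OPT(G,H)$, the proof is complete. □

## 4 Reducing the number of terminals in the multiway cut problem

Let $q\ge2$. For a map $\chi:T\to\{1,\dots,q\}$, let $G/\chi$ be the multiway cut instance obtained by identifying terminals of the same color. Its solutions are the edge sets of $G$ that separate terminals of different colors. In particular, $OPT(G/\chi)\le OPT(G)$.

**Random merging heuristic**

1. Choose a random $\chi$ such that $P\{\chi(i)=\chi(j)\}\le1/q$ for all $i\ne j$. Independent uniform colors will do.

2. Run a given algorithm on $G/\chi$, obtaining a cut $F$.

3. Run the isolation heuristic [10] on $G-F$ with the original terminals. Return the union of the two cuts.

**Theorem 6** *For every multiway cut instance $G$ and every random $\chi$ as in Step 1,*
$$E[OPT(G/\chi)]\le OPT(G)\le\Big(1+\frac{550}{\log_2q}\Big)E[OPT(G/\chi)].$$
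*If Step 2 uses a $\rho$-approximation algorithm for at most $q$ terminals, the heuristic has expected cost at most $\rho\,(1+1100/\log_2q)\,OPT(G)$.*

**Proof :** The cut $F$ is feasible for $(P_{1/q})$. Here $\alpha(H)=1$, so $\lambda=1/\log_2q$. Taking $F$ optimal for $G/\chi$ in Theorem 1 gives the first statement. In general, $E[c(F)]\le\rho\,OPT(G)$, and Step 3 costs at most $2\,OPT(G-F)$. Theorem 1 then gives the second statement. □

**Remark:** A universal hash family [7] supplies Step 1 with $O(k^2)$ maps. Trying all of them makes the reduction deterministic.

Let $\rho_q$ be the infimum of the polynomial time approximation ratios for at most $q$ terminals. Let $\tau_q$ be the integrality gap of the CKR relaxation on such instances. Define $\rho_\infty$ and $\tau_\infty$ in the same way, with the number of terminals unrestricted.

**Corollary 7** *For every $q\ge2$,*
$$\rho_q\le\rho_\infty\le\Big(1+\frac{1100}{\log_2q}\Big)\rho_q,\qquad \tau_q\le\tau_\infty\le\Big(1+\frac{550}{\log_2q}\Big)\tau_q .$$

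**Proof :** The first statement follows from Theorem 6. The CKR relaxation assigns each vertex a probability vector on $T$, and charges each edge half the $\ell_1$ distance between its ends. Adding up the coordinates within each color class does not increase these distances. Thus $OPT(G/\chi)$ is at most $\tau_q$ times the relaxation value of $G$, and Theorem 6 applies. □

The corollary uses no complexity assumption. It shows that any constant factor hardness of multiway cut already occurs, up to an arbitrarily small loss, with a fixed number of terminals. The statement about gaps holds for every relaxation whose value does not increase when terminals are merged.

### 4.1 The number of groups is optimal

Theorem 2 concerns arbitrary random cuts. We now show that the loss in Theorem 6 also occurs for optimal cuts, whichever way the terminals are merged.

**Theorem 8** *For every $q\ge2$ there is a multiway cut instance $G$ with $OPT(G)>0$ such that every $\chi:T\to\{1,\dots,q\}$ satisfies*
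$$OPT(G)\ge\Big(1+\frac1{275\log_2q}\Big)OPT(G/\chi).$$

**Proof :** Let $n$ be a power of two with $q\le n<2q$, and let $D=2\log_2n$. The Beneš network has $D+1$ layers of $n$ nodes. The first layer holds the inputs and the last holds the outputs. Each non-output node has two successors in the next layer. Every bijection from inputs to outputs is realized by $n$ node-disjoint paths [17].

Take a set $U$ of $2n$ terminals. For each $A\subset U$ of size $n$, take a copy of the network with inputs $A$ and outputs $U\setminus A$. Its other nodes are new nonterminal vertices. The arcs of the network are not edges of $G$.

In each copy, each non-output node $u$, with successors $v_0$ and $v_1$, receives its own gadget. The gadget has new terminals $r_0,r_1,p_{ej}$ and new nonterminals $y,z_{ej},x_{ej}$, for $e\in\{0,1\}$ and $j\in\{1,2\}$. Its edges are as follows:

- $y$ is joined to $r_0$ and to $r_1$, each with weight 8;
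- $z_{ej}$ is joined to $p_{ej}$, $r_e$ and $y$, with weights 4, 3 and 2 respectively;
- $x_{ej}$ is joined to $u$, $v_e$, $p_{ej}$ and $z_{ej}$, each with weight 1.

*The original instance.* View an optimal cut as a labeling $\ell$ of the vertices by terminals. We first normalize each gadget without increasing the cost.

The edges from $y$ to nonterminals have total weight 8, so we may assume that $\ell(y)=r_e$ for some $e$. Call $v_e$ the *selected* successor of $u$, and put $f=1-e$. On its three heavy edges, $z_{ej}$ pays 4 with label $r_e$ and at least 5 otherwise. Likewise, $z_{fj}$ pays 5 with label $p_{fj}$ and at least 6 otherwise. The fourth edge has weight 1, so we may assume that $\ell(z_{ej})=r_e$ and $\ell(z_{fj})=p_{fj}$. The edges of the first two kinds now cost 26.

A vertex $x$ pays at least 4 minus the largest multiplicity of a label among its neighbors. Thus $x_{fj}$ pays at least
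$$2-\mathbf 1\{\ell(u)=p_{fj}\}-\mathbf 1\{\ell(v_f)=p_{fj}\},$$
and $x_{ej}$ pays at least
$$2+\mathbf 1\{\ell(u)\ne\ell(v_e)\}-\mathbf 1\{\ell(u)\text{ or }\ell(v_e)\text{ lies in }\{p_{ej},r_e\}\}.$$

Call $u$ a *break* if $\ell(u)\ne\ell(v_e)$. The gadget costs at least 34, plus 2 if $u$ is a break, minus the subtracted indicators. Charge each nonzero subtracted indicator to a gadget terminal responsible for it. Each terminal is charged at most twice, and the label of a charged terminal occurs at a node of this copy of the network.

Now take any label that occurs at a node of the copy and is not the label of an output. Following selected successors from that node, we reach a break carrying this label. Different labels give different breaks. These breaks pay for all the charges, and the $n$ input labels give $n$ further breaks. Hence every copy costs at least $34nD+2n$.

*The merged instance.* Fix $\chi$. The set $U$ contains at least $(2n-q)/2\ge n/2$ disjoint monochromatic pairs. Each pair is split by at least half of the sets $A$. So the average copy splits at least $n/4$ of them.

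In each copy, route a bijection that matches the two ends of every split pair. The paths cover all nodes. Give each non-output node $u$ the color of the input of its path, and select its successor $v_e$ on that path. In its gadget, color $y$ and $z_{ej}$ like $r_e$, color $z_{fj}$ and $x_{fj}$ like $p_{fj}$, and color $x_{ej}$ like $u$.

Every gadget then costs at most 34, apart from an extra 2 at the last step of a path whose ends differ in color. The average copy therefore costs at most $34nD+\frac32n$, and
$$\frac{OPT(G)}{OPT(G/\chi)}\ge\frac{34D+2}{34D+\frac32}=1+\frac1{68D+3}.$$
Finally, $D\le4\log_2q$. □

### 4.2 The case of node weights

In the node-weighted problem one deletes nonterminal vertices instead of edges. Here no constant number of groups suffices.

We use the following theorem of Dinur, Mossel and Regev [11]. Let $K$ be a symmetric Markov operator on a finite set $\Sigma$, with all nontrivial eigenvalues of absolute value less than 1. For every $\epsilon>0$ there are $d$ and $\delta>0$, independent of $N$, with the following property. If $f,g:\Sigma^N\to[0,1]$ have means at least $\epsilon$ and $\langle f,K^{\otimes N}g\rangle=0$, then some coordinate has degree-$d$ influence at least $\delta$ on both $f$ and $g$.

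Here the degree-$d$ influence of a coordinate $x$ is $\sum_{S\ni x,\,|S|\le d}\|f_S\|_2^2$, where $f=\sum_Sf_S$ is the orthogonal decomposition under the uniform measure. These influences sum to at most $d$. They do not increase when other coordinates are averaged out.

**Theorem 9** *For every $q\ge2$ and $\eta>0$ there is a node multiway cut instance $G$ with unit weights and positive optimum such that $OPT(G)\ge(2-\eta)\,OPT(G/\chi)$ for every $\chi:T\to\{1,\dots,q\}$.*

**Proof :** Fix an odd $n\ge3$ and $\epsilon>0$. Take $d$ and $\delta$ for the simple random walk $K$ on the cycle $\mathbb Z_n$. Choose $k\ge q^{d/\delta}/\epsilon$, and let $\Omega$ be the set of all $q$-colorings of the $k$ terminals. For $i\ne j$ let $\Omega_{ij}=\{\chi\in\Omega:\chi(i)\ne\chi(j)\}$.

The nonterminals are the pairs $(i,a)$ with $i\in T$ and $a\in\mathbb Z_n^\Omega$. Join $(i,a)$ to the terminal $i$. For $i\ne j$, join $(i,a)$ to $(j,b)$ if $a_\chi-b_\chi=\pm1$ for all $\chi\in\Omega_{ij}$.

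Given $\chi$, keep the vertices $(i,a)$ for which $a_\chi$ lies in a fixed maximum independent set of the cycle. An edge between kept vertices $(i,a)$ and $(j,b)$ forces $\chi(i)=\chi(j)$. So $G/\chi$ has a solution that deletes a fraction $(n+1)/(2n)$ of the nonterminals.

In a solution for $G$, the kept nonterminals form an independent set. Let $f_i$ be the indicator of those $a$ for which $(i,a)$ is kept. Call $i$ *heavy* if $f_i$ has mean at least $\epsilon$. Let $J_i\subseteq\Omega$ be the set of coordinates with degree-$d$ influence at least $\delta$ on $f_i$, so that $|J_i|\le d/\delta$.

For heavy $i\ne j$, average $f_i$ and $f_j$ over the coordinates outside $\Omega_{ij}$. By independence of the kept set, the resulting functions satisfy the hypothesis of the theorem above. Hence $J_i\cap J_j\cap\Omega_{ij}\ne\emptyset$. The sets
$$\{w\in\{1,\dots,q\}^\Omega:\ w_\chi=\chi(i)\text{ for all }\chi\in J_i\},\qquad i\text{ heavy},$$
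are therefore pairwise disjoint. Each has density at least $q^{-d/\delta}$, so at most $\epsilon k$ terminals are heavy.

It follows that a fraction at least $1-2\epsilon$ of the nonterminals is deleted. Taking $n$ large and $\epsilon$ small proves the theorem. □

## 5 Consequences for the multicut problem

We return to edge weights. Our first consequence is that the $q$-way cut values of a graph determine all its multicut values within $1+O(1/\log q)$, with no restriction on the demand graph.

**Corollary 10** *Let $G$ and $G'$ have the same terminal set $T$. Suppose that $OPT(G'/\chi)\le\mu\,OPT(G/\chi)$ for every $\chi:T\to\{1,\dots,q\}$. Then for every demand graph $H$ on $T$,*
$$OPT(G',H)\le\mu\Big(1+\frac{550}{\log_2q}\Big)OPT(G,H).$$

**Proof :** An optimal multicut in $G$ partitions $T$ into independent sets of $H$. Identify the terminals within each part in $G'$. Every multiway cut of the resulting instance is a multicut for $(G',H)$. By Theorem 6, some $\chi$ that is constant on the parts satisfies
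$$OPT(G',H)\le(1+550/\log_2q)\,OPT(G'/\chi).$$
For this $\chi$ we also have $OPT(G/\chi)\le OPT(G,H)$. □

The second consequence extends the terminal reduction to dense demand graphs. Say that a demand graph *has $N$ types* if its terminals fall into $N$ classes and adjacency depends only on the classes.

**Corollary 11** *Suppose that each terminal is nonadjacent in $H$ to at most $\Delta$ others, and let $q>2\Delta+2$. Then $H$ has a random spanning subgraph $H'$ with at most $q^{\Delta+1}$ types such that, for every $G$,*
$$OPT(G,H)\le\Big(1+\frac{550\ln(\Delta+2)}{\ln\big(q/(2\Delta+2)\big)}\Big)E[OPT(G,H')].$$

**Proof :** Choose independent uniform colors $\chi(i)$. Let $C_i$ be the set of colors of $i$ and its non-neighbors, and let the type of $i$ be $(\chi(i),C_i)$. Join $i$ and $j$ in $H'$ if $\chi(i)\notin C_j$ and $\chi(j)\notin C_i$. Then $H'\subseteq H$, and each edge of $H$ is lost with probability at most $(2\Delta+2)/q$. Since $\alpha(H)\le\Delta+1$, the claim follows by applying Theorem 1 to an optimal multicut for $H'$. □

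## 6 Concluding remarks

We determined, up to a constant factor, the worst-case cost of completing a random cut that separates each demand pair with a given probability. The parameter that governs this cost is $\alpha(H)$, which entered the subject through [2]. For undirected edge multiway cut, the result shows that $2^{\Theta(1/\epsilon)}$ groups of terminals are necessary and sufficient to preserve the optimum within $1+\epsilon$.

The bounds are asymptotic, and they do not improve the numerical approximation ratio for multiway cut. Theorem 8 limits the method of merging terminals, but it does not exclude faster convergence of $\rho_q$ or $\tau_q$. Their true rates of convergence remain open.
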